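# Worst-Case Downlink Rates for Local and Remote Controllers Grow Linearly with the Number of Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a remote controller that coordinates $N$ local controllers under a quadratic cost, with uplinks that drop packets with probability $p\in(0,1)$. Asghari, Ouyang and Nayyar solved this problem for perfect downlinks. They observed that each downlink only has to carry a real vector whose dimension does not depend on $N$. We show that this saving disappears, in the worst case, when messages are counted in bits. For scalar plants, fixed $p$ and fixed horizon $T$, an expected packet length of $\Theta(N)$ bits per downlink is necessary and sufficient to guarantee any fixed factor $\gamma\in(1,p^{-(T+1)})$ of the perfect-downlink cost on all instances. With $o(N)$ bits, the worst-case factor tends to $p^{-(T+1)}$, as it does with no downlinks at all. The lower bound allows nonlinear strategies, variable-length codes and common randomness. Its instances have one cost weight that is doubly exponential in $N$, while a polynomially bounded weight already forces $\Omega(\log N)$ bits. The main tool is an entropy inequality for $10k$ linear forms on $\mathbb R^k$, valid for all distributions on at most $2^k$ points.

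## I. Introduction

In many networked control systems, a base station collects reports from a group of subsystems and tells each of them how to act. Whether this architecture scales depends on how much the base station must say to each subsystem as the group grows.

Asghari, Ouyang and Nayyar [1] solved a linear-quadratic model of this architecture, extending the single-plant solution of [2]. An infinite-horizon version appears in [3], and a proof by completion of squares in [4]. In their model, the remote controller forwards everything it receives to all $N$ local controllers. Section IV-C of [1] points out that much less is enough. Each local controller needs only the common estimate of its own state and the conditional mean of its own action, so the number of reals per downlink is independent of $N$.

It is natural to expect a digital version, in which these few reals are rounded to a number of bits that does not depend on $N$. The unreliable uplinks make this more plausible, since lost packets already cause errors that could mask the rounding errors. We prove that no such statement holds uniformly over instances. Up to a constant factor, the best worst-case scheme is to forward a quantized copy of all $N$ reports to every local controller.

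The difficulty is coordination. Suppose that several actuators hold a stiff structure, so that their joint action must stay very close to a subspace of admissible motions. A moderate error within the subspace is cheap, but separate rounding moves the action out of the subspace. We construct subspaces for which no choice of short codes can avoid this while still tracking the plants.

Known lower bounds for control under rate constraints include data-rate theorems [5], rate–cost bounds [6], [7], and bounds for several sensors reporting to one controller [8]. They measure the information about the state that must cross a link or a set of links. Our bound has a different source. It holds for memoryless plants and a single time step, and a constant rate would suffice if the local controllers could pool their packets. Coordination of separate decoders is the subject of [9], which treats long blocks over finite alphabets. We know of no earlier lower bound that grows with $N$ for the downlinks of [1] at a fixed horizon.

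The closest mathematical work concerns finite sets with small projections, a question known in coding theory as list recovery. Matoušek, Přívětivý and Škovroň [10] used generic directions to study reconstruction of large planar sets. Hair and Sahai [11] treat random linear codes of fixed dimension, with lists that grow with the length. Brakensiek, Chen, Dhar and Zhang [12] brought the discrete Brascamp–Lieb inequality [13] to list recovery. Their results for random linear codes concern constant rate and constant input list size. We need constant rate and exponentially large sets at the same time. We borrow the use of genericity and of the Brascamp–Lieb inequality from these works, and reach that regime through a recursion on the dimensions of solution spaces (Claim 1).

### Contributions of the Paper

1. We construct instances with scalar memoryless Gaussian plants that need $\Omega(N)$ bits per downlink per step to come within any fixed factor below $1/p$ of the perfect-downlink cost. This holds at every horizon. The instances use a doubly exponential cost weight. A second family has a polynomially bounded weight and needs $\Omega(\log N)$ bits.

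2. We give a matching upper bound. For fixed $p$, horizon and plant dimensions, $O(N)$ bits in expectation attain any fixed factor above one. The bound does not depend on the system matrices, cost matrices or noise distributions.

3. For scalar plants and fixed $p,T$, we find the exact limiting worst-case factor for sublinear rates. It is $p^{-(T+1)}$.

4. We prove that there are $10k$ linear forms on $\mathbb R^k$ that retain, on average, a quarter of the entropy of every random vector with at most $2^k$ values.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}(u,L)$ for the distance from $u$ to a subspace $L$, and $\operatorname{vec}$ for stacking vectors. The notation $X_{0:t}$ or $X^{1:N}$ lists variables over a range of indices. Entropy is denoted by $\mathsf H$, and both $\mathsf H$ and $\log$ use base 2. The length of a binary string $\sigma$ is $|\sigma|$. A set of strings is *prefix-free* if no member is a prefix of another. By Kraft's inequality, a random member $M$ of a fixed prefix-free set satisfies $\mathsf H(M)\le\mathbb E|M|$.

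### B. Organization

Section II adds finite-rate downlinks to the model of [1]. Section III treats a static coordination problem, and Section IV derives the bounds for the control problem. Section V discusses their scope, and Section VI concludes. Proofs are collected in the Appendices.

## II. System Model and Problem Formulation

There are $N$ plants, local controllers $C^1,\dots,C^N$, and a remote controller $C^0$. Plant $n$ evolves as

$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t+W^n_t,\qquad t=0,\dots,T,$$

where $U^n_t$ is the action of $C^n$. The initial states and noises are mutually independent and square integrable, and the noises have zero mean. With $X_t=\operatorname{vec}(X^{1:N}_t)$ and $U_t=\operatorname{vec}(U^{0:N}_t)$, we write $X_{t+1}=AX_t+BU_t+W_t$.

*Communication model:* Controller $C^n$ observes $X^n_t$ and transmits it to $C^0$. The received value $Z^n_t$ equals $X^n_t$ if $\Gamma^n_t=1$ and is an erasure if $\Gamma^n_t=0$. The variables $\Gamma^n_t$ are independent of one another and of the initial states and noises. Each equals zero with probability $p\in(0,1)$.

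After receiving $Z^{1:N}_t$, the remote controller sends a binary string $M^n_t$ to each $C^n$. This string arrives without error before the actions at time $t$ are chosen. All controllers share a random variable $\omega$ that is independent of the initial states, noises and link states. The string $M^n_t$ must belong to a prefix-free set determined by $(X^n_{0:t},M^n_{0:t-1},\omega)$.

*Information structure and cost:* The controllers' information is

$$H^0_t=\{Z^{1:N}_{0:t},\omega\},\qquad H^n_t=\{X^n_{0:t},M^n_{0:t},\omega\}.$$

A strategy specifies the prefix-free sets, the packets as functions of $H^0_t$, and each $U^n_t$ as a function of $H^n_t$. All these dependences are measurable. The cost and the *rate* of a strategy are, respectively,

$$\mathbb E\sum_{t=0}^T \operatorname{vec}(X_t,U_t)^\top R_t\operatorname{vec}(X_t,U_t)
\qquad\text{and}\qquad
\frac1{N(T+1)}\sum_{n=1}^N\sum_{t=0}^T\mathbb E|M^n_t|.$$

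Here $R_t$ is positive semidefinite, and its action block $R^{UU}_t$ is positive definite.

*Problem formulation:* Let $J(b)$ be the infimum of the cost over strategies of rate at most $b$. Let $J^*$ be the optimal cost in [1], where every local controller receives all of $Z^{1:N}_{0:t}$.

**Problem 1.** For given $p$ and $T$, determine how

$$\rho(N,b)=\sup\frac{J(b)}{J^*}$$

depends on $N$ and $b$. The supremum is over all instances with $N$ plants, scalar states and actions, and $J^*>0$.

**Remark 1.** Any string $\sigma$ can be encoded in a fixed prefix-free code with $2|\sigma|+1$ bits. Thus the prefix-free requirement does not affect the orders of growth in our lower bounds.

We use the following result of [1, Theorems 2 and 3]. Let $P_t\succeq0$ and $K_t$ be the Riccati matrices and optimal gains of the centralized problem, with $P_{T+1}=0$. There are matrices $\tilde K^n_t$ such that $J^*$ is attained by

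$$U_t=K_t\hat X_t+\operatorname{vec}\big(0,\tilde K^1_t(X^1_t-\hat X^1_t),\dots,\tilde K^N_t(X^N_t-\hat X^N_t)\big),\tag{1}$$

where

$$\bar X_0=\mathbb EX_0,\qquad \bar X_{t+1}=(A+BK_t)\hat X_t,\tag{2}$$

$$\hat X^n_t=\bar X^n_t+\Gamma^n_t(X^n_t-\bar X^n_t).\tag{3}$$

## III. Static Problem and Rigid Subspaces

### A. A Static Coordination Problem

Suppose that each of $m$ decoders receives its own string and outputs one real number. The output vector should be close to a random target in a subspace $L\subset\mathbb R^m$, and much closer still to $L$ itself. The next definition says that short strings can produce only a few distinguishable outputs near $L$.

**Definition 1.** Let $\delta>0$. A $k$-dimensional subspace $L\subset\mathbb R^m$ is *$\delta$-rigid* if the following holds for all prefix-free sets $\mathcal S^1,\dots,\mathcal S^m$, all maps $\varphi^n:\mathcal S^n\to\mathbb R$, and all integers $0\le j<k/4$. Writing $\varphi(\sigma)=(\varphi^n(\sigma^n))_{n=1}^m$, the set

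$$\mathcal U_j=\Big\{\varphi(\sigma):\ \sigma\in\prod_n\mathcal S^n,\ \ \frac1m\sum_n|\sigma^n|\le j,\ \ \operatorname{dist}(\varphi(\sigma),L)\le\delta\Big\}$$

has no subset of $16^j+1$ points whose pairwise distances all exceed $k^{-1/2}$.

The decoders together receive up to $mj$ bits. Rigidity means that their joint output carries only $4j$ useful bits.

**Lemma 1.** Let $L\subset\mathbb R^m$ be $\delta$-rigid of dimension $k$, and put $\lambda=k^2/\delta^2$. Let $Y$ be a standard Gaussian vector in $L$, and let $\Psi$ be independent of $Y$. For each $n$, let $M^n$ be a random string in a prefix-free set determined by $\Psi$, and let $U^n$ be a real function of $(M^n,\Psi)$. Then

$$\mathbb E\|U-Y\|^2+\lambda\,\mathbb E\operatorname{dist}(U,L)^2\ \ge\ k-22\beta-34,
\qquad \beta=\frac1m\sum_n\mathbb E|M^n|.$$

The proof is in Appendix B. No restriction is placed on how the strings depend on $Y$.

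### B. Existence of Rigid Subspaces

For a bound linear in $N$, we need rigid subspaces with $m=O(k)$. They come from the following inequality.

**Theorem 1.** Let $k\ge1$ and $m=10k$. There are vectors $\ell^1,\dots,\ell^m\in\mathbb Z^k$, with entries between $0$ and $2^{11k^22^k}$, such that every random vector $\xi\in\mathbb R^k$ taking at most $2^k$ values satisfies

$$\frac1m\sum_{n=1}^m\mathsf H\big(\langle\ell^n,\xi\rangle\big)\ \ge\ \frac14\,\mathsf H(\xi).$$

The proof is in Appendix C.

**Remark 2.** Some bound on the number of values is necessary. For fixed nonzero integer vectors $\ell^n$ and $\xi$ uniform on a growing integer cube, each ratio $\mathsf H(\langle\ell^n,\xi\rangle)/\mathsf H(\xi)$ tends to $1/k$.

**Lemma 2.** For every $k\ge2$, there is a $k$-dimensional $\delta$-rigid subspace of $\mathbb R^m$ in each of the following cases:

- (a) $m=10k$ and $\log(1/\delta)=O(k^34^k)$;
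- (b) $m=2k4^k$ and $1/\delta=52(km)^{5/2}$.

The proof is in Appendix D.

## IV. Optimal Downlink Rates

### A. Lower Bound

Let $L\subset\mathbb R^m$ have dimension $k$, and let the columns of $G\in\mathbb R^{m\times k}$ be an orthonormal basis of $L$. Take $N\ge k+m$. We call $C^1,\dots,C^k$ *sensors* and $C^{k+1},\dots,C^{k+m}$ *actuators*. Put

$$X^{\rm s}_t=\operatorname{vec}(X^{1:k}_t),\qquad U^{\rm a}_t=\operatorname{vec}(U^{k+1:k+m}_t),$$

and consider the stage cost

$$\|U^{\rm a}_t-GX^{\rm s}_t\|^2+\lambda\operatorname{dist}(U^{\rm a}_t,L)^2+\sum_{n\notin\{k+1,\dots,k+m\}}(U^n_t)^2.\tag{4}$$

This is an admissible quadratic cost, and its action block has eigenvalues $1$ and $1+\lambda$. We use two systems. Both have scalar states and actions, standard Gaussian initial states, and $B=0$.

- **System I:** $A=0$, the noises are standard Gaussian, and the stage cost is (4) at every time.
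- **System II:** $A=I$, the noises are zero, and the stage cost is $\|U_t\|^2$ for $t<T$ and (4) at time $T$.

**Theorem 2.** Let $k\ge2$, take $m,L,\delta$ from either part of Lemma 2, and put $\lambda=k^2/\delta^2$. For all $N\ge k+m$, $T\ge0$ and $b\ge0$, System I satisfies

$$J^*=(T+1)pk,\qquad J(b)\ge(T+1)\Big(k-\frac{22N}{m}\,b-34\Big),$$

and System II satisfies

$$J^*=p^{T+1}k,\qquad J(b)\ge k-\frac{22N}{m}(T+1)b-34.$$

The bounds on $J(b)$ remain valid if $C^0$ observes $X_{0:t}$ at time $t$ and all controllers are told all the link states.

The proof is in Appendix E.

Take $N=k+m$ and a fixed factor $\gamma<1/p$ in System I. With part (a) of Lemma 2, the requirement $J(b)\le\gamma J^*$ forces $b=\Omega(N)$. With part (b), it forces $b=\Omega(\log N)$, and $\lambda=O(N^6)$. In both cases, a perfect downlink only needs to give each actuator one real number per step, with second moment at most one.

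### B. Upper Bound

The next result holds for vector plants and for every instance of Section II.

**Theorem 3.** Suppose that every plant has state dimension at most $d$. Let $r\ge0$ and $0\le s\le N$ be integers, and put

$$\alpha=1+d\,4^{-r}\,\frac{1-p}{p}.$$

There is a deterministic strategy in which $C^0$ sends the same packet on every downlink, each packet has expected length at most $(r+3)ds$, and the cost is at most

$$\Big[\frac sN\,\alpha^{T+1}+\Big(1-\frac sN\Big)p^{-(T+1)}\Big]J^*.$$

The proof is in Appendix F. The strategy broadcasts quantized prediction errors for $s$ plants. All controllers then use the same quantized estimates, so the effect of quantization can be bounded by that of a larger drop probability.

### C. Solution of Problem 1

**Theorem 4.** For all $N\ge1$, $T\ge0$, $p\in(0,1)$ and $b\ge0$,

$$\rho(N,b)\ge\frac1p\Big(1-\frac{600(b+1)}N\Big).\tag{5}$$

For $0\le b\le4N$,

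$$1-\frac{600\big((T+1)b+1\big)}{N}\ \le\ p^{T+1}\rho(N,b)\ \le\ 1-\frac{3(1-p)}{4N}\Big\lfloor\frac b4\Big\rfloor.\tag{6}$$

Consequently, for fixed $p$ and $T$:

1. If $b=o(N)$, then $\rho(N,b)\to p^{-(T+1)}$ as $N\to\infty$.
2. For each fixed $\gamma\in(1,p^{-(T+1)})$,
$$\inf\{b:\rho(N,b)\le\gamma\}=\Theta(N).$$

The proof is in Appendix G.

## V. Discussion

### A. The Cost of Common Information

In Theorem 3, each local controller could quantize its own prediction error before transmitting it. For a fixed performance factor, $O(1)$ bits per uplink are therefore enough, and $O(N)$ bits per step describe everything the team uses. Theorem 2 shows that the separate downlinks may nevertheless need $\Omega(N^2)$ bits per step in total. Tailoring a packet to its recipient reduces its dimension from order $N$ to order one, but in the worst case saves only a constant factor in bits.

### B. The Size of the Cost Weight

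A large weight is unavoidable in Systems I and II. To see this, let $v=G\,\mathbb E[X^{\rm s}_t\mid H^0_t]$ be the ideal actuator action, and let $\nu_n^2=\mathbb E v_n^2$. Then $\sum_n\nu_n^2\le k$. Round each $v_n$ toward zero to a multiple of $2^{-r}\nu_n$. The integer code of Appendix F transmits the result with at most $r+3$ bits in expectation.

The rounding error has squared norm at most $4^{-r}k$. It is a function of $H^0_t$, so it is orthogonal in mean square to $GX^{\rm s}_t-v$. Each use of (4) therefore costs at most $(1+\lambda)4^{-r}k$ more than with perfect downlinks. For fixed $p$ and $T$, a rate of $\frac12\log(1+\lambda)+O(1)$ attains any fixed factor above one.

Thus the family from Lemma 2(b), where $k=\Theta(\log\lambda)$, has the optimal order of dependence on $\lambda$. A linear lower bound for these systems requires $\lambda\ge2^{\Omega(N)}$. Our construction uses $\lambda=2^{2^{O(N)}}$, and we do not know whether a single exponential suffices.

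## VI. Conclusion

The perfect downlinks in the model of Asghari, Ouyang and Nayyar can be replaced by digital links with an arbitrarily small relative loss. For scalar plants and a fixed horizon and drop probability, a guarantee over all instances takes $\Theta(N)$ expected bits per link and step. Sublinear rates have the same limiting worst-case performance as silence. The joint dependence of the rate on $N$, the conditioning of the cost and the required accuracy remains to be determined.

## Appendix A: Preliminary Results

**Claim 1.** Let $m=10k$. Let $V$ be a real vector space of dimension at most $2^k$, with subspaces $V^1,\dots,V^m$ satisfying

$$\sum_{n=1}^m\dim(E\cap V^n)\le\frac m4\dim E\qquad\text{for every subspace }E\subseteq V.\tag{7}$$

Then there are $\ell^1,\dots,\ell^m\in\mathbb R^k$ such that the only linear map $f:\mathbb R^k\to V$ with $f(\ell^n)\in V^n$ for all $n$ is $f=0$.

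*Proof.* For $I\subseteq\{1,\dots,m\}$, $j\ge0$, and vectors $(\ell^n)_{n\in I}$ in $\mathbb R^j$, consider the solution space

$$\{f:\mathbb R^j\to V\text{ linear}:\ f(\ell^n)\in V^n\text{ for all }n\in I\}.$$

Let $z(I,j)$ be its least possible dimension over all choices of the vectors. Then $z(I,0)=0$ and $z(\emptyset,j)=j\dim V$. The solution space is the kernel of a matrix whose entries are linear in the vectors. Hence the least dimension is attained outside the zero set of some nonzero polynomial.

Fix $I$ and $j\ge1$. Choose vectors that attain $z(I,j)$ and whose first $j-1$ coordinates attain $z(I,j-1)$. This is possible because a product of two nonzero polynomials is nonzero. Let $\mathcal Z$ be the resulting solution space, and let $e_j$ be the last coordinate vector.

Consider the evaluation map $f\mapsto f(e_j)$ on $\mathcal Z$. Its kernel is isomorphic to the solution space for the truncated vectors, so it has dimension $z(I,j-1)$. Its image $E$ therefore has dimension

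$$\dim E=z(I,j)-z(I,j-1).$$

For any $n\notin I$, we may take $\ell^n=e_j$. The added condition is then $f(e_j)\in E\cap V^n$, which gives

$$z(I\cup\{n\},j)\le z(I,j-1)+\dim(E\cap V^n).$$

If $|I|\le m/2$, then (7) shows that the average of $\dim(E\cap V^n)$ over $n\notin I$ is at most $\frac12\dim E$.

Let $\bar z(i,j)$ be the average of $z(I,j)$ over sets of size $i$. We have shown that

$$\bar z(i+1,j)\le\tfrac12\bar z(i,j)+\tfrac12\bar z(i,j-1),\qquad i\le m/2,\quad j\ge1.$$

Induction on $i$ gives $\bar z(i,j)\le2^j(3/4)^i\dim V$ for $i\le m/2$. In particular,

$$\bar z(5k,k)\le4^k(3/4)^{5k}=(243/256)^k<1.$$

Dimensions are nonnegative integers, so $z(I,k)=0$ for some $I$. The vectors with indices outside $I$ can be chosen arbitrarily. ∎

The second claim is the discrete Brascamp–Lieb inequality [12], [13], written for submodular functions. We include the usual proof by critical subspaces [13], [14].

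**Claim 2.** Let $E$ be a finite-dimensional vector space. Let $h$ be a nondecreasing real function on its subspaces, with $h(0)=0$ and

$$h(F+F')+h(F\cap F')\le h(F)+h(F').$$

Suppose that subspaces $F^1,\dots,F^m\subseteq E$ and weights $w_n\ge0$ satisfy

$$\sum_nw_n\big[\dim F^n-\dim(F^n\cap E')\big]\ge\dim E-\dim E'\tag{8}$$

for every subspace $E'\subseteq E$. Then $\sum_nw_nh(F^n)\ge h(E)$.

*Proof.* We use induction on $\dim E$, the case $E=0$ being trivial. There are finitely many distinct inequalities in (8), and the one for $E'=E$ is vacuous. The feasible weights form a polyhedron in the nonnegative orthant. The nonnegative linear function $\sum_nw_nh(F^n)$ attains its minimum at a vertex, so we may assume that $w$ is a vertex.

Suppose that (8) is an equality for some $0\ne E'\ne E$. The subspaces $(F^n+E')/E'$ of $E/E'$ satisfy the hypothesis, by (8) for subspaces containing $E'$. The subspaces $F^n\cap E'$ of $E'$ also satisfy it: subtract the equality for $E'$ from (8) for a subspace of $E'$. Apply the induction hypothesis to $h$ on $E'$ and to $F/E'\mapsto h(F)-h(E')$ on $E/E'$. Submodularity then gives

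$$\sum_nw_nh(F^n)\ge\sum_nw_n\big[h(F^n\cap E')+h(F^n+E')-h(E')\big]\ge h(E).$$

Otherwise, the only nonvacuous inequality in (8) that can be tight is the one for $E'=0$. Since $w$ is a vertex, at least $m-1$ weights vanish, say all but $w_1$. Taking $E'=F^1$ in (8) gives $F^1=E$. Taking $E'=0$ gives $w_1\ge1$, and the conclusion follows. ∎

## Appendix B: Proof of Lemma 1

We may assume that $\beta<\infty$ and that the left side of the claimed inequality is at most $k$. Define

$$\Lambda=\Big\lceil\frac1m\sum_n|M^n|\Big\rceil,\qquad
\mathcal G=\{\Lambda<k/4,\ \operatorname{dist}(U,L)\le\delta\},\qquad
\varepsilon=\mathbb P(\mathcal G^c).$$

Since $\mathbb E\Lambda\le\beta+1$ and $\lambda\delta^2=k^2$, Markov's inequality gives $k\varepsilon\le4\beta+5$. The variable $\|Y\|^2$ has mean $k$ and variance $2k$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal G^c}\|Y\|^2\big]\le k\varepsilon+\sqrt{2k\varepsilon}\le2k\varepsilon+\tfrac12\le8\beta+11.\tag{9}$$

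Given $\Psi$, the prefix-free sets and the decoders are fixed. For each integer $0\le j<k/4$, choose a maximal subset $\mathcal C_j\subseteq\mathcal U_j$ with pairwise distances greater than $k^{-1/2}$. Greedy selection along a fixed enumeration of string tuples makes this choice measurable in $\Psi$. Rigidity gives $|\mathcal C_j|\le16^j$.

On $\mathcal G$, maximality provides a point $c^*\in\mathcal C_\Lambda$ with $\|U-c^*\|\le k^{-1/2}$. Since $\mathbb E\|Y-U\|\le\sqrt k$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Y-c^*\|^2\big]\le\mathbb E\|Y-U\|^2+3.\tag{10}$$

For $c\ne0$, put $g_c=\langle Y,c\rangle/\|c\|$, and put $g_0=0$. Projection onto the line through $c$ shows that

$$\|Y\|^2\le\|Y-c\|^2+g_c^2.\tag{11}$$

Given $\Psi$, each $g_c$ with $c\in\mathcal C_j$ is a centered Gaussian variable of variance at most one. Thus $\mathbb E[e^{g_c^2/4}\mid\Psi]\le\sqrt2$, and

$$\Xi=\sum_{0\le j<k/4}32^{-j}\sum_{c\in\mathcal C_j}e^{g_c^2/4}$$

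has mean at most $2\sqrt2$. On $\mathcal G$ we have $e^{g_{c^*}^2/4}\le32^\Lambda\Xi$, so $g_{c^*}^2\le14\Lambda+4\ln(1+\Xi)$. Jensen's inequality gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,g_{c^*}^2\big]\le14(\beta+1)+4\ln(1+2\sqrt2)\le14\beta+20.\tag{12}$$

Combining (9)–(12), we obtain

$$k=\mathbb E\|Y\|^2\le\mathbb E\|Y-U\|^2+22\beta+34.\qquad∎$$

## Appendix C: Proof of Theorem 1

Let $\mathcal W=\{1,\dots,2^k\}$, and let $V$ be the space of real functions on $\mathcal W$. A *pattern* is a tuple $\pi=(\pi^1,\dots,\pi^m)$ of maps from $\mathcal W$ to itself. There are $2^{10k^22^k}$ patterns.

*Step 1: A subspace for each pattern.* Fix $\pi$. Let $V^n\subseteq V$ consist of the functions that are constant on the level sets of $\pi^n$. Choose a subspace $E_\pi\subseteq V$ that maximizes

$$\Phi(E)=\sum_n\dim(E\cap V^n)-\frac m4\dim E.$$

A maximizer exists because $\Phi$ takes finitely many values.

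Put $\bar V^n=(V^n+E_\pi)/E_\pi$. If $E\supseteq E_\pi$, then $E\cap(V^n+E_\pi)=(E\cap V^n)+E_\pi$. Therefore

$$\sum_n\dim\big((E/E_\pi)\cap\bar V^n\big)
=\sum_n\big[\dim(E\cap V^n)-\dim(E_\pi\cap V^n)\big]
\le\frac m4\dim(E/E_\pi),$$

where the inequality is $\Phi(E)\le\Phi(E_\pi)$. So Claim 1 applies to $V/E_\pi$. For some $\ell=(\ell^1,\dots,\ell^m)$, the linear system

$$\bar f:\mathbb R^k\to V/E_\pi,\qquad \bar f(\ell^n)\in\bar V^n\quad(n=1,\dots,m)\tag{13}$$

has only the zero solution.

This system has at most $k2^k$ unknowns, and its coefficients are linear in $\ell$. A suitable maximal minor is thus a nonzero polynomial $\Delta_\pi(\ell)$ of degree at most $k2^k$. Whenever $\Delta_\pi(\ell)\ne0$, the system (13) has only the zero solution. If $E_\pi=V$, take $\Delta_\pi=1$.

*Step 2: One choice of vectors for all patterns.* The product $\prod_\pi\Delta_\pi$ is a nonzero polynomial of degree at most

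$$k2^k\cdot2^{10k^22^k}\le\bar\ell:=2^{11k^22^k}.$$

It cannot vanish on the whole grid $\{0,\dots,\bar\ell\}^{mk}$. Fix a grid point $\ell$ at which it is nonzero.

*Step 3: The entropy inequality.* Realize $\xi$ as a function on $\mathcal W$, equipped with a suitable probability distribution. Choose $\pi^n$ to have the same level sets as $\langle\ell^n,\xi\rangle$. The linear map

$$f:\mathbb R^k\to V,\qquad f(y)=\langle y,\xi\rangle,$$

satisfies $f(\ell^n)\in V^n$. Its composition with the quotient map solves (13) and is therefore zero. Hence every coordinate of $\xi$ belongs to $E_\pi$.

For a subspace $F\subseteq V$, let $h(F)$ be the joint entropy of the functions in $F$. This function is nondecreasing, and $h(0)=0$. It is also submodular. Indeed, the functions in $F\cap F'$ are determined by those in $F$ and also by those in $F'$. Their entropy is thus at most the mutual information $h(F)+h(F')-h(F+F')$.

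Apply Claim 2 on $E_\pi$ with $F^n=E_\pi\cap V^n$ and $w_n=4/m$. Condition (8) is exactly $\Phi(E')\le\Phi(E_\pi)$. We obtain

$$\mathsf H(\xi)\le h(E_\pi)\le\frac4m\sum_nh(E_\pi\cap V^n)\le\frac4m\sum_n\mathsf H\big(\langle\ell^n,\xi\rangle\big).\qquad∎$$

## Appendix D: Proof of Lemma 2

If a subspace $L$ is not $\delta$-rigid, then for some integer $0\le j<k/4$ there are $q=16^j+1\le2^k$ string tuples $\sigma_1,\dots,\sigma_q$ with the following properties:

- each tuple has average string length at most $j$;
- each output $u_i=\varphi(\sigma_i)$ is within $\delta$ of $L$;
- the outputs have pairwise distances greater than $k^{-1/2}$.

Let $\iota$ be uniform on $\{1,\dots,q\}$. Kraft's inequality gives

$$\frac1m\sum_n\mathsf H(\sigma^n_\iota)\le j.\tag{14}$$

In each part we choose $L$ and $\delta$ so that this is impossible.

*Part (a).* Take the vectors of Theorem 1, and let

$$L=\big\{(\langle\ell^n,x\rangle)_{n=1}^m:\ x\in\mathbb R^k\big\}.$$

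Applying Theorem 1 to the uniform distribution on $\{0,x\}$ shows that no $x\ne0$ is annihilated by all the forms. Thus $\dim L=k$. With $\bar\ell$ as in Appendix C, set

$$\mu=m2^k,\qquad \eta=\sqrt{\mu(k\bar\ell^{\,2}+1)},\qquad \delta=\frac{\eta^{-\mu}}{2^{k+1}\sqrt k}.$$

Then $\log(1/\delta)=O(k^34^k)$.

We perturb the decoders so that the $q$ outputs lie exactly in $L$. Introduce unknowns $x_1,\dots,x_q\in\mathbb R^k$, and an unknown $y^n(\sigma)\in\mathbb R$ for each string $\sigma$ occurring in coordinate $n$ of the tuples. Consider the homogeneous system

$$\langle\ell^n,x_i\rangle-y^n(\sigma^n_i)=0,\qquad 1\le n\le m,\quad1\le i\le q.\tag{15}$$

Its matrix has integer entries, at most $\mu$ rows, and Frobenius norm at most $\eta$. The product of its nonzero squared singular values is a positive integer, since up to sign it is a coefficient of the characteristic polynomial of the Gram matrix. Each singular value is at most $\eta$, so each nonzero one is at least $\eta^{-\mu}$.

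Take $y^n=\varphi^n$, and let $x_i$ parametrize the projection of $u_i$ onto $L$. The residual in (15) has norm at most $\sqrt q\,\delta$. Projection onto the kernel gives an exact solution $(x',y')$ at distance at most

$$\eta^\mu\sqrt q\,\delta\le\frac1{2\sqrt k}.$$

Each output moves by at most this amount. The new outputs are therefore still distinct, and so are $x'_1,\dots,x'_q$.

By (15), the variable $\langle\ell^n,x'_\iota\rangle$ is a function of $\sigma^n_\iota$. Theorem 1 now gives

$$\frac1m\sum_n\mathsf H(\sigma^n_\iota)\ge\frac14\mathsf H(x'_\iota)=\frac14\log q>j,$$

which contradicts (14).

*Part (b).* Let $\tau=1/(13k^{3/2}m^2)$, so that $\delta=\tau/(4k\sqrt m)$. Choose $a^1,\dots,a^m$ independently and uniformly from $[-1,1]^k$.

A unit vector $x$ has a coordinate of magnitude at least $k^{-1/2}$. Hence $\langle a^n,x\rangle$ has density at most $\sqrt k/2$, and

$$\mathbb P\big(|\langle a^n,x\rangle|\le2\tau\big)\le2\tau\sqrt k.$$

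The unit sphere has a $(\tau/\sqrt k)$-net with at most $(3\sqrt k/\tau)^k$ points. The probability that some net point satisfies $|\langle a^n,x\rangle|\le2\tau$ for $2k$ different indices is at most

$$(3\sqrt k/\tau)^k\,m^{2k}\,(2\tau\sqrt k)^{2k}=(12/13)^k<1.$$

Fix vectors for which this does not happen. Since $\|a^n\|\le\sqrt k$, every $x\ne0$ has fewer than $2k$ indices with $|\langle a^n,x\rangle|\le\tau\|x\|$. In particular, the subspace $L=\{(\langle a^n,x\rangle)_n:x\in\mathbb R^k\}$ has dimension $k$.

If $z=(\langle a^n,x\rangle)_n$ has norm at least $1/(2\sqrt k)$, then $\|x\|\ge1/(2k\sqrt m)$. Fewer than $2k$ coordinates of such a $z$ have magnitude at most $2\delta$.

For $i\ne i'$, let $z$ be the projection of $u_i-u_{i'}$ onto $L$. Then $\|z-(u_i-u_{i'})\|\le2\delta$, so $\|z\|\ge1/(2\sqrt k)$. If $\sigma^n_i=\sigma^n_{i'}$, then $|z_n|\le2\delta$. Thus any two tuples agree in fewer than $2k$ coordinates.

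At most $2k\binom q2\le m/2$ coordinates contain any agreement. In every other coordinate, $\mathsf H(\sigma^n_\iota)=\log q$. The left side of (14) is therefore at least $\frac12\log q>j$, a contradiction. ∎

## Appendix E: Proof of Theorem 2

*Perfect downlinks.* We have $\|U^{\rm a}_t-GX^{\rm s}_t\|\ge\|G^\top U^{\rm a}_t-X^{\rm s}_t\|$. If the current value of a sensor state has not reached $C^0$, it remains standard Gaussian given all the actuators' information. This happens with probability $p$ at each time in System I, and with probability $p^{T+1}$ at time $T$ in System II.

The expected value of (4) is therefore at least $pk$ and $p^{T+1}k$, respectively. Equality is attained by using $U^{\rm a}_t=G\,\mathbb E[X^{\rm s}_t\mid H^0_t]$ whenever (4) is charged and setting all other actions to zero. This gives the values of $J^*$.

*System I.* Fix a strategy of rate at most $b$ and a time $t$. Let $\Psi$ consist of $\omega$, all link states, $X_{0:t-1}$, and $X^{k+1:N}_t$. The vector $Y=GX^{\rm s}_t$ is standard Gaussian in $L$ and independent of $\Psi$.

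All packets sent before time $t$ are functions of $\Psi$. Hence each actuator's prefix-free set at time $t$ is determined by $\Psi$, and its action is a function of $(M^n_t,\Psi)$. By Lemma 1, the expected stage cost is at least $k-22\beta_t-34$, where

$$\beta_t=\frac1m\sum_{n=k+1}^{k+m}\mathbb E|M^n_t|.$$

Summing over $t$ and using $\sum_t\beta_t\le N(T+1)b/m$ proves the bound.

*System II.* Let $\Psi$ consist of $\omega$, all link states, and $X^{k+1:N}_0$. It is independent of $Y=GX^{\rm s}_T$. For each actuator, concatenate $M^n_0,\dots,M^n_T$ into one string.

Given $\Psi$, each successive prefix-free set is determined by the preceding packets. The possible concatenations therefore form a prefix-free set, and each can be parsed uniquely. Lemma 1 applies at time $T$ with $\beta\le N(T+1)b/m$.

Both arguments allow the packets to depend on all current and past states, and both include all link states in $\Psi$. This proves the last assertion of the theorem. ∎

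## Appendix F: Proof of Theorem 3

*Step 1: The strategy.* Choose a set $I$ of $s$ plants. We keep (1) and (2) and replace the update (3). Define

$$D^n_t=X^n_t-\bar X^n_t,\qquad \tilde X^n_t=X^n_t-\hat X^n_t.$$

Whatever update is used, (1) and (2) imply

$$D^n_0=X^n_0-\mathbb EX^n_0,\qquad D^n_{t+1}=(A^{nn}+B^{nn}\tilde K^n_t)\tilde X^n_t+W^n_t.\tag{16}$$

For $n\notin I$, set $\hat X^n_t=\bar X^n_t$. For $n\in I$, define recursively in $t$

$$\Sigma^n_t=\operatorname{cov}(D^n_t),\qquad Y^n_t=\big((\Sigma^n_t)^{1/2}\big)^\dagger D^n_t,\qquad Q^n_t=\Gamma^n_t\operatorname{trunc}(2^rY^n_t),$$

$$\hat X^n_t=\bar X^n_t+2^{-r}(\Sigma^n_t)^{1/2}\big(Q^n_t-\mathbb EQ^n_t\big).$$

Here $\dagger$ denotes the pseudoinverse, and $\operatorname{trunc}$ rounds each coordinate toward zero to an integer. The quantities $\Sigma^n_t$ and $\mathbb EQ^n_t$ are deterministic. The remote controller can compute $(Q^n_t)_{n\in I}$ and sends this list to every local controller. Each controller can then compute $\hat X_t$ and its own action in (1).

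By induction using (16), the variables $D^n_t$ and $\tilde X^n_t$ have zero mean and finite second moments. They depend only on the initial state, noises and link states of plant $n$, so they are independent across plants. Also, $D^n_t$ is independent of $\Gamma^n_t$, and $\tilde X^n_t$ is independent of $W^n_t$.

*Step 2: Packet length.* We use a Golomb–Rice code. An integer $a$ is encoded by a sign bit, the $r$ lowest bits of its absolute value, and $\lfloor|a|/2^r\rfloor$ ones followed by a zero. This code is prefix-free and has length $r+2+\lfloor|a|/2^r\rfloor$.

Each coordinate of $Y^n_t$ has second moment at most one. Each coordinate of $Q^n_t$ therefore needs at most $r+3$ bits in expectation. There are at most $ds$ coordinates.

*Step 3: Error covariances.* Let $n\in I$. Almost surely, $D^n_t=(\Sigma^n_t)^{1/2}Y^n_t$. The error $\tilde X^n_t$ is the centered version of

$$D^n_t-2^{-r}(\Sigma^n_t)^{1/2}Q^n_t.$$

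This vector equals $D^n_t$ when $\Gamma^n_t=0$. When $\Gamma^n_t=1$, it equals $(\Sigma^n_t)^{1/2}e$ with $\|e\|^2\le d4^{-r}$. A covariance matrix is bounded above by the second-moment matrix, so

$$\operatorname{cov}(\tilde X^n_t)\preceq\big(p+(1-p)d4^{-r}\big)\Sigma^n_t=p\alpha\,\Sigma^n_t.$$

Put $\alpha_n=\alpha$ for $n\in I$ and $\alpha_n=1/p$ otherwise. Then $\operatorname{cov}(\tilde X^n_t)\preceq p\alpha_n\operatorname{cov}(D^n_t)$ for every $n$.

Let a star denote the corresponding variables under the optimal update (3). They satisfy (16) and $\operatorname{cov}(\tilde X^{n*}_t)=p\operatorname{cov}(D^{n*}_t)$. Since $\alpha_n\ge1$, induction on $t$ gives

$$\operatorname{cov}(D^n_t)\preceq\alpha_n^t\operatorname{cov}(D^{n*}_t),\qquad
\operatorname{cov}(\tilde X^n_t)\preceq\alpha_n^{t+1}\operatorname{cov}(\tilde X^{n*}_t).\tag{17}$$

*Step 4: Cost.* The standard completion of squares, used for this model in [4], expresses the cost of either strategy as

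$$J_{\rm c}+\sum_{t=0}^T\mathbb E\Big[(U_t-K_tX_t)^\top\big(R^{UU}_t+B^\top P_{t+1}B\big)(U_t-K_tX_t)\Big],$$

where

$$J_{\rm c}=\mathbb E[X_0^\top P_0X_0]+\sum_{t=0}^T\mathbb E[W_t^\top P_{t+1}W_t]\ge0.$$

By (1), the vector $U_t-K_tX_t$ is a linear function of $\tilde X^{1:N}_t$, and it is the same function for both strategies. The errors are independent and centered, so cross terms vanish. The cost is thus

$$J_{\rm c}+\sum_{n,t}\operatorname{tr}\big(\Pi^n_t\operatorname{cov}(\tilde X^n_t)\big),$$

with matrices $\Pi^n_t\succeq0$ common to both strategies.

Put $J_n=\sum_t\operatorname{tr}(\Pi^n_t\operatorname{cov}(\tilde X^{n*}_t))$, so that $J^*=J_{\rm c}+\sum_nJ_n$. By (17), our strategy costs at most $J_{\rm c}+\sum_n\alpha_n^{T+1}J_n$. Averaging over all sets $I$ of size $s$ replaces each $\alpha_n^{T+1}$ by

$$\frac sN\alpha^{T+1}+\Big(1-\frac sN\Big)p^{-(T+1)},$$

which is at least one. Some set $I$ therefore satisfies the claimed bound. ∎

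## Appendix G: Proof of Theorem 4

The lower bounds in (5) and (6) are negative if $N<22$. Otherwise, take $k=\lfloor N/11\rfloor\ge2$ and $m=10k$. Then $k+m\le N\le16k$, so for every $x\ge0$,

$$\frac1k\Big(\frac{22N}{m}\,x+34\Big)\le\frac{600(x+1)}N.$$

Apply Theorem 2 with Lemma 2(a). System I with $x=b$ gives (5). System II with $x=(T+1)b$ gives the lower bound in (6).

For the upper bound in (6), apply Theorem 3 with $d=r=1$ and $s=\lfloor b/4\rfloor$. Then $p\alpha=1-\frac34(1-p)<1$, and

$$p^{T+1}\rho(N,b)\le1-\frac sN\big(1-(p\alpha)^{T+1}\big)\le1-\frac{3(1-p)s}{4N}.$$

Statement 1 and the lower bound in statement 2 follow from (6). For the upper bound in statement 2, take $s=N$ and the least integer $r\ge0$ with $4^r\ge(T+1)/(p\ln\gamma)$. Theorem 3 gives

$$\rho\big(N,(r+3)N\big)\le\alpha^{T+1}\le\exp\big((T+1)4^{-r}/p\big)\le\gamma,$$

and $r$ does not depend on $N$. ∎
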